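# A Direct Proof of Frequentist Coverage Under Narrative Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giacomini, Kitagawa and Read (2021) show that, in a structural vector autoregression with a fixed number of narrative restrictions, the shortest robust credible interval covers the conditional identified set with asymptotic probability equal to its credibility. Their proof rests on a general large-sample theory for set-identified models. We give a short direct proof under the same assumptions by: 1) choosing coordinates in which only one Taylor expansion is needed; 2) showing that the Gaussian limit problem has a single shortest interval, because the intersection of any two would be as credible as either; and 3) passing to the limit by compactness. Apart from elementary facts about weak convergence, we use only the Prékopa–Leindler inequality.

**JEL classification:** C11, C32

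**Keywords:** Frequentist coverage, identified set, log-concavity, robust credible region

## 1 Introduction

Historical evidence about particular episodes can help to identify a structural vector autoregression (SVAR). Antolín-Díaz and Rubio-Ramírez (2018), for example, restrict the sign of the monetary policy shock in selected months. Under such 'narrative restrictions' (NR), the admissible values of an impulse response depend on the realized data as well as on the reduced-form parameters. Giacomini, Kitagawa and Read (2021) (GKR) call this set of values the 'conditional identified set'. Their Theorem 6.4 states that the shortest robust Bayesian credible interval has asymptotically exact frequentist coverage of this set, and hence valid coverage of the true response. This paper gives a simpler proof of that theorem.

GKR condition on the observations that enter the NR and then invoke Proposition 2 of Giacomini and Kitagawa (2021) (GK), where the substantive work is done. GK proceed in two layers. They first establish a coverage theorem for convex identified sets, based on weak convergence of support-function processes. That theorem assumes that the rescaled credible region converges. They then verify this assumption for the shortest interval by studying level sets of the posterior distribution function and of its Gaussian limit. (This outline of GK's argument is from memory, and no step below relies on it.)

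We keep GKR's conditioning and GK's strategy of showing that the rescaled endpoints converge to constants. Two observations let us dispense with the rest.

The first concerns the limit problem. Suppose that it had two shortest intervals. Their average has the same length, so it cannot be more credible than they are. One application of the Prékopa–Leindler inequality then shows that their intersection is as credible as each of them, so they coincide. The argument never differentiates a distribution function, and it treats singular and nonsingular covariance matrices alike.

The second concerns centering. We center the bounds of the identified set at a linear approximation to their plug-in estimates. The sampling side of the argument then becomes an identity. A single expansion remains, on the posterior side, and it needs differentiability only at the true parameter. No support functions, uniform convergence or convergence of level sets are required.

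Several ingredients are due to others. The use of log-concavity in optimization under a probability constraint goes back to Prékopa (1971). The strict form of Gaussian log-concavity that we need could be deduced from the equality cases in Dubuc (1977). We obtain it directly, using the weight with which Maurey (1991, Theorem 2) derives Gaussian concentration from the Prékopa–Leindler inequality. The compactness step is the usual consistency argument for extremum estimators. Kline and Tamer (2016) and Liao and Simoni (2019) prove related coverage results for credible sets that enlarge an estimated identified set by a scalar radius. The region studied here differs in that its location is also optimized.

**Outline.** Section 2 locates the difficulty in an example, and Section 3 defines the model and the credible region. Section 4 states a result on the Gaussian limit problem. Section 5 states and discusses the coverage theorem, and Section 6 concludes. Appendix A gives both proofs in full.

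**Generic notation:** Inequalities between vectors hold coordinate by coordinate, and $\mathbf a\wedge\mathbf b$ is the coordinatewise minimum. We write $\mathbf 1$ for a vector of ones, $1(\cdot)$ for an indicator, $\|\cdot\|$ for Euclidean length and $\Rightarrow$ for convergence in distribution. The credibility level $\alpha\in(0,1)$ is fixed throughout.

## 2 Bivariate example

Take the bivariate SVAR(0) in Section 2 of GKR. Its reduced-form parameter $\boldsymbol\phi=(\sigma_{11},\sigma_{21},\sigma_{22})'$ lists the entries of the Cholesky factor of the covariance matrix. The NR says that the first shock is nonnegative in period $k$. If $\sigma_{21}<0$, $y_{1k}>0$ and $\sigma_{21}y_{1k}>\sigma_{11}y_{2k}$, GKR find that the impact response of the first variable to this shock ranges over

$$
\left[\frac{\sigma_{11}}{\sqrt{1+\tau^2}},\ \sigma_{11}\right],
\qquad
\tau=\max\left\{-\frac{\sigma_{22}}{\sigma_{21}},\ \frac{\sigma_{22}y_{1k}}{\sigma_{21}y_{1k}-\sigma_{11}y_{2k}}\right\}.
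$$

Once $(y_{1k},y_{2k})$ is held fixed, the two bounds are ordinary functions of $\boldsymbol\phi$, smooth except at ties in the maximum. Their posterior and sampling errors therefore have the same limiting distribution.

Agreement of these distributions does not by itself give coverage, because the data also determine where the shortest interval is placed. To see this, suppose that an estimator $\hat\eta$ of a scalar $\eta$ is uniform on $[\eta-1,\eta+1]$ and that the prior is flat. The posterior and sampling errors then have exactly the same distribution. Every subinterval of $[\hat\eta-1,\hat\eta+1]$ of length $2\alpha$ is a shortest credible interval. Yet the one whose midpoint is farthest from zero covers $\eta=0$ with probability only $\max\{2\alpha-1,0\}$. A proof must exclude such ties in the limit, and this is where we use normality.

## 3 General framework

### 3.1 SVAR and narrative restrictions

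The data $\mathbf Y^T=(\mathbf y_1',\ldots,\mathbf y_T')'$ follow

$$
\mathbf y_t=\mathbf B\mathbf x_t+\boldsymbol\Sigma_{tr}\mathbf Q\boldsymbol\varepsilon_t,
\qquad \boldsymbol\varepsilon_t\overset{iid}{\sim}\mathcal N(\mathbf 0,\mathbf I_n).
$$

Here $\mathbf x_t$ collects lags of $\mathbf y_t$, $\boldsymbol\Sigma_{tr}$ is the Cholesky factor of the innovation covariance matrix, and $\mathbf Q$ belongs to the orthogonal group $\mathcal O(n)$. The reduced-form parameter $\boldsymbol\phi\in\mathbb R^d$ determines $(\mathbf B,\boldsymbol\Sigma_{tr})$. The object of interest is a scalar impulse response $\eta(\boldsymbol\phi,\mathbf Q)$. True values carry the subscript $0$.

The NR take the form $N(\boldsymbol\phi,\mathbf Q,\mathbf Y^T)\ge\mathbf 0$. The conditional identified set is

$$
CIS_\eta(\boldsymbol\phi\mid\mathbf Y^T)=\{\eta(\boldsymbol\phi,\mathbf Q):\mathbf Q\in\mathcal O(n),\ N(\boldsymbol\phi,\mathbf Q,\mathbf Y^T)\ge\mathbf 0\}.
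$$

Sign normalizations and traditional sign restrictions may be included in $N$. Like GKR, we maintain that the true parameters satisfy the imposed restrictions, so that

$$
\eta_0\in CIS_\eta(\boldsymbol\phi_0\mid\mathbf Y^T). \tag{1}
$$

### 3.2 Robust credible region

Let $\pi_T$ be the posterior of $\boldsymbol\phi$ given the data and the restrictions. It is carried by the values of $\boldsymbol\phi$ at which the conditional identified set is nonempty. The robust Bayesian approach lets $\eta$ have any conditional distribution on that set, so the credibility it can guarantee for an interval is the probability that the interval contains the whole set.

**Definition 3.1.** A **volume-minimizing robust credible region** $\widehat C^*_\alpha$ is a shortest closed interval $C$ satisfying

$$
\pi_T\big(CIS_\eta(\boldsymbol\phi\mid\mathbf Y^T)\subset C\big)\ge\alpha. \tag{2}
$$

Ties may be broken by any measurable rule. GKR's theorem takes (2) to hold with equality at $\widehat C^*_\alpha$, which we allow but do not need. A footnote to their theorem prints the constraint with a sampling probability. We follow the posterior definition, which is the one used in their Section 5.2, their Algorithm 1 and the theorem's first display.

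## 4 Shortest regions under a Gaussian limit

An interval $[L,U]$ contains $[\ell,u]$ exactly when $(-\ell,u)\le(-L,U)$, and its length is the sum of the coordinates of $(-L,U)$. This suggests the following definition.

**Definition 4.1.** A vector $\mathbf c\in\mathbb R^r$ is **feasible** for a random vector $\mathbf X\in\mathbb R^r$ if $\Pr(\mathbf X\le\mathbf c)\ge\alpha$. It is **optimal** if it minimizes $\mathbf 1'\mathbf c$ among feasible vectors.

An optimal vector always exists, because the feasible set is nonempty, closed and bounded below in each coordinate.

**Proposition 4.1.** *Let $\mathbf X=\mathbf H\mathbf Z$, where $\mathbf Z\sim\mathcal N(\mathbf 0,\mathbf I_d)$ and $\mathbf H$ is an $r\times d$ matrix with no zero row.*

*(i) There is exactly one optimal vector $\mathbf c^*$ for $\mathbf X$, and $\Pr(\mathbf X\le\mathbf c^*)=\alpha$.*

*(ii) If $\mathbf X_T\Rightarrow\mathbf X$ and $\mathbf c_T$ is optimal for $\mathbf X_T$, then $\mathbf c_T\to\mathbf c^*$.*

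*Proof.* Given in Appendix A.

The coverage theorem uses the case $r=2$. No rank condition is placed on $\mathbf H$. This matters because GKR's assumptions allow the two bounds to have parallel gradients.

## 5 Frequentist coverage with a fixed number of NR

### 5.1 Assumptions and main result

The next three assumptions are Assumptions 6.1–6.3 of GKR.

**Assumption 5.1** (Fixed-dimensional statistic). The set of matrices $\mathbf Q$ satisfying the NR depends on the sample only through a statistic $\mathbf s=\mathbf s(\mathbf Y^T)$, whose dimension is the same for all $T$.

We therefore write the conditional identified set as $CIS_\eta(\boldsymbol\phi\mid\mathbf s)$. As in GKR, this map and the law $p(\mathbf s\mid\boldsymbol\phi_0)$ of $\mathbf s$ stay fixed as $T$ grows. Let $P$ be the law of the data, $P_{\mathbf s}$ their conditional law given $\mathbf s$, and $\hat{\boldsymbol\phi}$ the maximum likelihood estimator.

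**Assumption 5.2** (Conditional Bernstein–von Mises property). For almost every $\mathbf s$, there is a positive definite matrix $\boldsymbol\Omega$ such that:

(i) $\sqrt T(\hat{\boldsymbol\phi}-\boldsymbol\phi_0)\Rightarrow\mathcal N(\mathbf 0,\boldsymbol\Omega)$ under $P_{\mathbf s}$;

(ii) $\sqrt T(\boldsymbol\phi-\hat{\boldsymbol\phi})\Rightarrow\mathcal N(\mathbf 0,\boldsymbol\Omega)$ under $\pi_T$, for $P_{\mathbf s}$-almost every data sequence.

GKR state this condition by reference to Assumption 5(i) of GK. We have written out the common normal limit, whose covariance matrix GKR identify with the inverse Fisher information.

**Assumption 5.3** (Smooth bounds). For almost every $\mathbf s$, the set $CIS_\eta(\boldsymbol\phi\mid\mathbf s)$, when nonempty, is an interval $[\ell(\boldsymbol\phi,\mathbf s),u(\boldsymbol\phi,\mathbf s)]$. Both endpoints are differentiable in $\boldsymbol\phi$ at $\boldsymbol\phi_0$ (in particular, they are defined near $\boldsymbol\phi_0$), and neither gradient is zero there.

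**Theorem 5.4** (GKR, Theorem 6.4). *Let Assumptions 5.1–5.3 hold. For almost every $\mathbf s$,*

$$
\liminf_{T\to\infty}P_{\mathbf s}\big(\eta_0\in\widehat C^*_\alpha\big)\ \ge\ \lim_{T\to\infty}P_{\mathbf s}\big(CIS_\eta(\boldsymbol\phi_0\mid\mathbf s)\subset\widehat C^*_\alpha\big)=\alpha. \tag{3}
$$

*Unconditionally,*

$$
\liminf_{T\to\infty}P\big(\eta_0\in\widehat C^*_\alpha\big)\ \ge\ \lim_{T\to\infty}P\big(CIS_\eta(\boldsymbol\phi_0\mid\mathbf s(\mathbf Y^T))\subset\widehat C^*_\alpha\big)=\alpha. \tag{4}
$$

*Proof.* Given in Appendix A.

### 5.2 Discussion

**Correctness of the restrictions.** Condition (1) is used only for the inequalities in (3) and (4). One may wish to enforce it by conditioning $P$ on the event that the NR hold at the true parameters, assumed to have positive probability. That event is determined by $\mathbf s$, so this changes only the distribution over which (3) is averaged. The proof is the same.

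**Empty identified sets.** Assumption 5.2(ii) may instead be imposed on the reduced-form posterior before draws with an empty conditional identified set are discarded. Along the sample sizes considered in Step 2 of the proof, that posterior concentrates at $\boldsymbol\phi_0$, near which the set is nonempty. The discarded mass thus tends to zero, and the step is unaffected.

**Scope of the argument.** Convexity of the conditional identified set is never used, since a closed interval contains a set exactly when it contains the set's infimum and supremum. Moreover, Proposition 4.1 holds for every $r$. Stacking the bounds of finitely many responses, each satisfying Assumption 5.3, therefore gives exact joint coverage for the robust credible band of least total length, by the same proof.

## 6 Conclusion

The frequentist validity of the shortest robust credible interval under NR comes down to the uniqueness of its Gaussian counterpart. Uniqueness follows by averaging two candidate intervals and then intersecting them. Compactness, one Taylor expansion and Slutsky's theorem complete the proof.

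## Appendix A: Proofs

We use the midpoint case of the Prékopa–Leindler inequality (Leindler (1972), Prékopa (1973)).

> Let $f_1,f_2,f_3:\mathbb R^d\to[0,\infty)$ be measurable, with $f_1(\mathbf x)f_2(\mathbf y)\le f_3\big(\tfrac{\mathbf x+\mathbf y}{2}\big)^2$ for all $\mathbf x,\mathbf y$. Then $\int f_1\int f_2\le\big(\int f_3\big)^2$.

**Proof of Proposition 4.1.** Let $\psi$ be the density of $\mathbf Z$, and put

$$
E_{\mathbf c}=\{\mathbf z:\mathbf H\mathbf z\le\mathbf c\},\qquad F(\mathbf c)=\Pr(\mathbf X\le\mathbf c)=\int_{E_{\mathbf c}}\psi .
$$

The function $F$ is continuous, because no coordinate of $\mathbf X$ has an atom. Let $m$ be the minimum of $\mathbf 1'\mathbf c$ over vectors feasible for $\mathbf X$.

*(i)* If $\mathbf 1'\mathbf c=m$, then $F(\mathbf c)\le\alpha$, since otherwise a slightly smaller vector would be feasible. Hence any two optimal vectors $\mathbf a$ and $\mathbf b$, with midpoint $\mathbf c$, satisfy

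$$
F(\mathbf a)=F(\mathbf b)=\alpha\ge F(\mathbf c).
$$

Let $\delta(\mathbf x)$ be the distance from $\mathbf x$ to the nonempty closed set $E_{\mathbf b}$. If $\mathbf x\in E_{\mathbf a}$ and $\mathbf y\in E_{\mathbf b}$, then $(\mathbf x+\mathbf y)/2\in E_{\mathbf c}$, and the parallelogram law gives

$$
e^{\delta(\mathbf x)^2/4}\,\psi(\mathbf x)\psi(\mathbf y)\le e^{\|\mathbf x-\mathbf y\|^2/4}\,\psi(\mathbf x)\psi(\mathbf y)=\psi\big(\tfrac{\mathbf x+\mathbf y}{2}\big)^2 .
$$

Apply the Prékopa–Leindler inequality to $e^{\delta^2/4}\psi$, $\psi$ and $\psi$, multiplied by the indicators of $E_{\mathbf a}$, $E_{\mathbf b}$ and $E_{\mathbf c}$ respectively. This yields

$$
\int_{E_{\mathbf a}}e^{\delta^2/4}\,\psi\ \le\ \frac{F(\mathbf c)^2}{F(\mathbf b)}\ \le\ \alpha\ =\ \int_{E_{\mathbf a}}\psi .
$$

So $\delta=0$ almost everywhere on $E_{\mathbf a}$, which means that almost every point of $E_{\mathbf a}$ lies in $E_{\mathbf b}$. Since $E_{\mathbf a}\cap E_{\mathbf b}=E_{\mathbf a\wedge\mathbf b}$, the vector $\mathbf a\wedge\mathbf b$ is feasible. Thus $\mathbf 1'(\mathbf a\wedge\mathbf b)\ge m=\mathbf 1'\mathbf a=\mathbf 1'\mathbf b$, which forces $\mathbf a=\mathbf b$.

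*(ii)* Fix $t>0$. The continuous function $w(\mathbf z)=\max_i(\mathbf H\mathbf z-\mathbf c^*)_i$ is nonpositive on $E_{\mathbf c^*}$ and unbounded above. The open set $\{0<w<t\}$ is therefore nonempty, so $F(\mathbf c^*+t\mathbf 1)>F(\mathbf c^*)=\alpha$. It follows that $\mathbf c^*+t\mathbf 1$ is feasible for $\mathbf X_T$ when $T$ is large. As $t$ is arbitrary, $\limsup_T\mathbf 1'\mathbf c_T\le m$.

The coordinates of $\mathbf c_T$ are bounded below, because $(\mathbf X_T)$ is tight and $\Pr(\mathbf X_T\le\mathbf c_T)\ge\alpha$. Hence $(\mathbf c_T)$ is bounded. If $\mathbf c_T\to\mathbf c$ along a subsequence, then $\mathbf X_T-\mathbf c_T\Rightarrow\mathbf X-\mathbf c$ along it, so $F(\mathbf c)=\lim\Pr(\mathbf X_T\le\mathbf c_T)\ge\alpha$. Since also $\mathbf 1'\mathbf c\le m$, part (i) gives $\mathbf c=\mathbf c^*$. $\square$

**Proof of Theorem 5.4.** Fix an $\mathbf s$ at which Assumptions 5.2 and 5.3 hold. Let $\mathbf g(\boldsymbol\phi)=(-\ell(\boldsymbol\phi,\mathbf s),u(\boldsymbol\phi,\mathbf s))'$, and let $\mathbf G$ be its Jacobian at $\boldsymbol\phi_0$. The matrix $\mathbf H=\mathbf G\boldsymbol\Omega^{1/2}$ has no zero row. Take $\mathbf X$ and $\mathbf c^*$ from Proposition 4.1 for this $\mathbf H$.

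*Step 1: Change of coordinates.* Write $\widehat C^*_\alpha=[L,U]$ and $\mathbf Z_T=\sqrt T(\hat{\boldsymbol\phi}-\boldsymbol\phi_0)$, and define

$$
\mathbf X_T(\boldsymbol\phi)=\sqrt T\big(\mathbf g(\boldsymbol\phi)-\mathbf g(\boldsymbol\phi_0)\big)-\mathbf G\mathbf Z_T,
\qquad
\mathbf c_T=\sqrt T\big((-L,U)'-\mathbf g(\boldsymbol\phi_0)\big)-\mathbf G\mathbf Z_T .
$$

Whenever the conditional identified set is nonempty,

$$
CIS_\eta(\boldsymbol\phi\mid\mathbf s)\subset[L,U]\iff\mathbf X_T(\boldsymbol\phi)\le\mathbf c_T . \tag{A.1}
$$

Given the data, the same change of coordinates maps the intervals satisfying (2) onto the vectors feasible for $\mathbf X_T(\boldsymbol\phi)$ under $\pi_T$. (A feasible vector always gives ordered endpoints, because $\ell\le u$ and $\alpha>0$.) The sum of the new coordinates is $\sqrt T$ times the interval's length, plus a constant. Hence $\mathbf c_T$ is optimal for $\mathbf X_T(\boldsymbol\phi)$ under $\pi_T$.

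*Step 2: Convergence of the endpoints.* Fix $M>0$ and a data sequence satisfying Assumption 5.2(ii). If $\|\mathbf Z_T\|\le M$ for infinitely many $T$, let $T\to\infty$ through those values. Then $\sqrt T(\boldsymbol\phi-\boldsymbol\phi_0)=\sqrt T(\boldsymbol\phi-\hat{\boldsymbol\phi})+\mathbf Z_T$ is tight under $\pi_T$. Differentiability of $\mathbf g$ at $\boldsymbol\phi_0$ therefore gives

$$
\mathbf X_T(\boldsymbol\phi)=\mathbf G\sqrt T(\boldsymbol\phi-\hat{\boldsymbol\phi})+\sqrt T\,o(\|\boldsymbol\phi-\boldsymbol\phi_0\|)\ \Rightarrow\ \mathbf X\quad\text{under }\pi_T .
$$

By Proposition 4.1(ii), $\mathbf c_T\to\mathbf c^*$ through those values of $T$. We have shown that $(\mathbf c_T-\mathbf c^*)\,1(\|\mathbf Z_T\|\le M)\to\mathbf 0$ almost surely under $P_{\mathbf s}$. Consequently, for every $\epsilon>0$,

$$
\limsup_{T\to\infty}P_{\mathbf s}(\|\mathbf c_T-\mathbf c^*\|>\epsilon)\le\limsup_{T\to\infty}P_{\mathbf s}(\|\mathbf Z_T\|>M).
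$$

By Assumption 5.2(i), the right side vanishes as $M\to\infty$. So $\mathbf c_T\to\mathbf c^*$ in $P_{\mathbf s}$-probability.

*Step 3: Coverage.* By construction, $\mathbf X_T(\boldsymbol\phi_0)=-\mathbf G\mathbf Z_T$. Under $P_{\mathbf s}$, this converges in distribution to $\mathbf X$, by Assumption 5.2(i) and the symmetry of the normal law. Now use (A.1) at $\boldsymbol\phi_0$, Slutsky's theorem and the continuity of the distribution function of $\mathbf X$:

$$
P_{\mathbf s}\big(CIS_\eta(\boldsymbol\phi_0\mid\mathbf s)\subset\widehat C^*_\alpha\big)=P_{\mathbf s}(-\mathbf G\mathbf Z_T\le\mathbf c_T)\ \longrightarrow\ \Pr(\mathbf X\le\mathbf c^*)=\alpha .
$$

This is the equality in (3). Integrating over $\mathbf s$ gives the equality in (4), by bounded convergence. Both inequalities follow from (1). $\square$
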